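# The Two-Thirds Bound on Gibbs Learning for Regular Realisable Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The annealed approximation predicts that a randomly chosen consistent hypothesis has risk about $a/m$ after $m$ examples. Here the attunement $a$ is the exponent with which the distribution of risks grows from zero. We determine how far this prediction can be improved for *regular* realisable problems, which have a smooth, identifiable parameterisation and an input density that is continuous across the decision boundary. For every such problem the expected risk is asymptotic to $c/m$ as $m\to\infty$, with $0.588\,a\le c\le 2a/3$. The upper bound is attained for every risk density that is asymptotic to a positive multiple of $r^{a-1}$ with $a$ an integer, and we identify all regular problems that attain it. Majority voting has a constant between $0.392\,a$ and $a/2$, and on one family of problems no learning rule beats $a/2$ on average over teachers. For large $a$ the Gibbs bounds also hold for a single draw on a single training set, up to $O(a^{3/4})$, so $2/3$ is the best leading constant in the asymptotic PAC bound. We do not determine the best lower constant, but it cannot exceed Gardner's value $0.625$.

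## 1 Introduction

A machine that fits a noiseless training set usually has many parameter values to choose from. Gibbs learning chooses among them at random, according to a prior. Marcu and Prügel-Bennett (2019) propose to predict the resulting risk from $\rho(r)$, the distribution of risks under the prior. Their annealed approximation is

$$
\mathbb E[R_{\rm ERM}]\approx\frac{\int_0^1 r(1-r)^m\rho(r)\,dr}{\int_0^1(1-r)^m\rho(r)\,dr}. \tag{1}
$$

If $\rho(r)$ grows like $r^{a-1}$ near zero, the right side is asymptotic to $a/m$, and they call $a$ the attunement. For beta-distributed risks the same approximation gives them a PAC sample size with leading term $2a/\epsilon$. They note that the perceptron does better than (1), and that the correction depends on details which $\rho$ does not record. Belcher, Marcu and Prügel-Bennett (2022) pose the estimation of this correction for more complex machines as an open question.

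We show that for regular realisable problems, defined in Section 2, these details matter very little. Whatever the machine, prior and input distribution,

$$
0.588\,a\;\le\;\lim_{m\to\infty}m\,\mathbb E[R_{\rm ERM}]\;\le\;\tfrac23\,a .
$$

So (1) overestimates the asymptotic risk by a factor between $1.5$ and $1.71$. The formula $0.625\,a/m$, known for the high-dimensional Gaussian perceptron, is asymptotically within $6.3\%$ of the truth on every regular problem. The constant $2/3$ is optimal even when the whole of $\rho$ is given. If other learning rules are allowed, the best guarantee in terms of the attunement is exactly $a/(2m)$. All these statements let $m\to\infty$ with the problem fixed.

The reason is geometric. After rescaling, the version space becomes a random convex body, and a new example cuts it with a hyperplane whose offset is uniformly distributed. Scale invariance fixes the mean information gained from such a cut. Convexity then ties the probability of error to the information gain.

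Section 2 sets out the framework. Section 3 bounds the expected risk, and Section 4 bounds the fluctuations. Section 5 constructs the problems that attain the upper bounds and compares them with the perceptron. The appendices contain the basic properties of the limiting body and the passage to the limit.

The closest earlier results are those of Amari (1993) and of Haussler, Kearns and Schapire (1994). Amari showed that the entropic loss of a regular noiseless machine with $a$ parameters is asymptotically $a/m$. The first identity in our Lemma 4 is his law in the limiting model. Haussler, Kearns and Schapire compared prediction errors with information gain, for a teacher drawn from the prior. Their upper bound, combined with Amari's law, gives the constant $1/(2\ln2)\approx0.721$ for both Gibbs learning and voting. Their lower bound loses a logarithmic factor. We follow their strategy, and obtain sharp upper constants and linear lower bounds by using the shape of the version space. Ikeda and Amari (1996) bounded the prediction error of the perceptron by stochastic geometry. We know that paper only through its abstract and cannot compare constants.

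Formula (1) goes back to Schwartz et al. (1990), and Martinetz and Martinetz (2022) give a correlation condition under which it is an upper bound. The constants $0.625$ for Gibbs learning and $0.442$ for voting come from replica calculations for the high-dimensional perceptron (Györgyi and Tishby, 1990; Opper and Haussler, 1991), following Gardner (1988). Barbier et al. (2019) justified such calculations when $m$ is proportional to the dimension. Poisson limits like ours are familiar in estimation with discontinuous densities (Ibragimov and Has'minskii, 1981; Chernozhukov and Hong, 2004). O'Reilly (2018) studies the norm of a random point in the same limiting body in the isotropic case. Section 4 adapts the idea that a few extra observations control posterior correlations (Montanari, 2008).

## 2 Framework

A problem consists of binary classifiers $h_w$, a prior $\mu$ on the parameters $w$, an input distribution, and a teacher $w^*$ that supplies the labels. The risk is $R(w)=\mathbb P(h_w(x)\ne h_{w^*}(x))$, and $\rho$ is its distribution under $\mu$.

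The *version space* is the set of parameters that classify $m$ independent training examples correctly. Gibbs learning draws from $\mu$ conditioned on the version space, and $R_{\rm ERM}$ is the risk of that draw. The *vote* predicts the label favoured by most of this conditional distribution, breaking ties with a coin. Its risk is $R_{\rm vote}$.

### 2.1 Regular Problems

**Definition 1.** A problem is *regular with attunement $a$* if a neighbourhood of $w^*$ can be identified with a ball about $w^*=0$ in $\mathbb R^a$, on which $h_w(x)=\operatorname{sgn}f(x,w)$, so that the following hold.

- **(R1)** On the ball the prior has a density $\mu(w)$, which is continuous and positive at $0$.
- **(R2)** There are a vector $g(x)$ with $\mathbb E|g|^2<\infty$ and a function $\omega(s)\to0$ as $s\to0$ such that
$$|f(x,w)-f(x,0)-\langle g(x),w\rangle|\le\omega(|w|)\,|w|\,(1+|g(x)|).$$
- **(R3)** For some $t_0>0$, the law of $(t,u)=(-f(x,0),g(x))$ on $\{|t|<t_0\}$ has the form $dt\,\nu_t(du)$, with $\sup_t\int(1+|u|)^2d\nu_t<\infty$. As $t\to0$ from either side, $\nu_t$ converges weakly to a finite measure $\nu$ that is not carried by a proper linear subspace.
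- **(R4)** For every $\delta>0$, the risk is bounded away from zero outside the ball of radius $\delta$.

Condition (R2) holds whenever $f$ has bounded first and second derivatives in $w$. Condition (R3) expresses that the input density does not jump at the decision boundary, and that every parameter moves the boundary. We call $\nu$ the *boundary measure*. Any mass at $u=0$ plays no role and is discarded. Parameters that do not affect the classifier, such as the length of a perceptron's weight vector, should be factored out before the definition is applied.

Appendix B shows that $\mu(R\le r)$ is asymptotic to a positive multiple of $r^a$. Thus $a$ is indeed the attunement, and substituting $r=y/m$ in (1) gives the annealed prediction $a/m$.

### 2.2 The Limiting Version Space

Identify $\xi=(t,u)$ with the hyperplane $\{z:\langle u,z\rangle=t\}$, and put $\Theta(d\xi)=dt\,\nu(du)$. This measure is invariant under translations of $\mathbb R^a$. The hyperplanes that separate some two of the points $z_1,\dots,z_k$ have measure

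$$
\Lambda(z_1,\dots,z_k)=\int\Big(\max_j\langle u,z_j\rangle-\min_j\langle u,z_j\rangle\Big)\nu(du).
$$

In particular $N(z)=\Lambda(0,z)$ is a norm.

A Poisson process of hyperplanes with intensity $\Theta$ divides space into cells. Let $Z$ be the closed cell containing the origin. Given $Z$, let $W,W',W_1,W_2,\dots$ be independent uniform points of $Z$.

A hyperplane $\xi$ divides a convex body $K$ into $K_\xi^-=K\cap\{\langle u,z\rangle\le t\}$ and $K_\xi^+=K\cap\{\langle u,z\rangle\ge t\}$. Write $|K|$ for volume and $F_\xi=|K_\xi^-|/|K|$. With $v(q)=q(1-q)$ and $H(q)=-q\ln q-(1-q)\ln(1-q)$, define

$$
\begin{aligned}
G(K)&=\int 2v(F_\xi)\,\Theta(d\xi), & B(K)&=\int\min(F_\xi,1-F_\xi)\,\Theta(d\xi),\\
I(K)&=\int H(F_\xi)\,\Theta(d\xi), & S(K)&=\int\sqrt{v(F_\xi)}\,\Theta(d\xi).
\end{aligned}
$$

The first three measure the Gibbs error, the voting error and the information gain. The fourth is auxiliary. Each is translation invariant, homogeneous of degree one, and at most a constant times the diameter of $K$.

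**Lemma 2.** Almost surely $Z$ is a polytope with the origin in its interior. Its diameter and $\ln|Z|$ have finite moments of all orders. For every measurable $\Gamma\ge0$,

$$
\mathbb E\,\Gamma(Z)=\mathbb E\,\Gamma(Z-W). \tag{2}
$$

The proof is in Appendix A. Equation (2) says that, given the shape of $Z$, the teacher is a uniform point of it. We use two consequences.

First, $(N(W),G(Z),I(Z))$ has the same law as $(N(W-W'),G(Z),I(Z))$. Since $\xi$ separates $W$ from $W'$ with probability $2v(F_\xi)$, we also have $\mathbb E[N(W-W')\mid Z]=G(Z)$.

Second, let $Z^\xi$ be the part of $Z$ on the origin's side of $\xi$. If $\Gamma(K,K')$ is unchanged when both bodies are translated together, then

$$
\mathbb E\int\Gamma(Z,Z^\xi)\,\Theta(d\xi)
=\mathbb E\int\big[F_\xi\,\Gamma(Z,Z_\xi^-)+(1-F_\xi)\,\Gamma(Z,Z_\xi^+)\big]\Theta(d\xi), \tag{3}
$$

provided that the integrand is nonnegative or absolutely integrable. Terms with zero weight are omitted.

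**Proposition 3.** For a regular problem, as $m\to\infty$,

$$
m\,\mathbb E[R_{\rm ERM}]\to c_{\rm G}:=\mathbb E\,G(Z),\qquad
m\,\mathbb E[R_{\rm vote}]\to c_{\rm V}:=\mathbb E\,B(Z).
$$

Moreover $\mathbb E\,\varphi(mR_{\rm ERM})\to\mathbb E\,\varphi(N(W))$ for every continuous $\varphi$ of at most linear growth.

The proof is in Appendix B.

## 3 Corrections to the Expected Risk

### 3.1 Information Gain

For a translation-invariant functional $\Psi$, let

$$
\Delta\Psi(K)=\int\big[\Psi(K)-F_\xi\Psi(K_\xi^-)-(1-F_\xi)\Psi(K_\xi^+)\big]\Theta(d\xi).
$$

This is the rate at which new examples reduce $\Psi$. For $\Psi(K)=\ln|K|$ we have $\Delta\Psi=I$.

**Lemma 4.** $\mathbb E\,I(Z)=a$ and $\mathbb E\,\Delta G(Z)=\mathbb E\,G(Z)$.

*Proof.* Take a Poisson process of pairs $(\xi,\lambda)$ with intensity $\Theta(d\xi)\,d\lambda$ on $\lambda>0$. Let $Z_\lambda$ be the cell of the origin formed by the hyperplanes with marks at most $\lambda$. Dilation by $1/\lambda$ maps $\Theta$ to $\lambda\Theta$, so $Z_\lambda$ has the law of $Z/\lambda$.

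Only finitely many hyperplanes with marks in $(1,2]$ meet $Z_1$. Hence $\Psi(Z_1)-\Psi(Z_2)$ is a finite sum of jumps. By the Mecke formula, the mean of a sum over the points of a Poisson process is the integral, against the intensity, of the mean contribution of an added point (Last and Penrose, 2017, Theorem 4.1). Together with (3), this gives

$$
\mathbb E[\Psi(Z_1)-\Psi(Z_2)]=\int_1^2\mathbb E\,\Delta\Psi(Z_\lambda)\,d\lambda .
$$

For $\Psi=\ln|\cdot|$ the jumps are nonnegative, and the identity reads $a\ln2=\mathbb E\,I(Z)\ln2$. For $\Psi=G$, absolute integrability follows from the second moment of the diameter. Since $\Delta G$ is homogeneous of degree two, the identity reads $\frac12\mathbb E\,G(Z)=\frac12\mathbb E\,\Delta G(Z)$. ∎

### 3.2 Cutting a Convex Body

For a function $\phi$ on $[0,1]$, put $M_s(\phi)=\int_0^{1/2}\phi(q)\,q^{s-1}dq$.

**Lemma 5.** Let $\phi$ and $\psi$ be continuous, symmetric about $1/2$ and positive on $(0,1)$. Suppose that $M_0(\psi)<\infty$ and that $\phi/\psi$ is strictly increasing on $(0,1/2]$. Let $F$ be the distribution function of $\langle u,X\rangle$, where $u\ne0$ and $X$ is uniform in a convex body in $\mathbb R^a$. Then, for $0\le s\le1/a$,

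$$
\frac{M_s(\phi)}{M_s(\psi)}\;\le\;\frac{\int\phi(F(t))\,dt}{\int\psi(F(t))\,dt}\;\le\;\frac{M_1(\phi)}{M_1(\psi)} .
$$

Equality holds on the right exactly when $F$ is a uniform distribution.

*Proof.* The hypotheses force $\phi$ and $\psi$ to vanish at $0$ and $1$. Let $p=F'$, let $Q=F^{-1}$, and put $J(q)=Q'(q)+Q'(1-q)$. Changing variables gives

$$
\int\phi(F(t))\,dt=\int_0^{1/2}\phi(q)J(q)\,dq,
$$

and likewise for $\psi$. We need two monotonicity properties of $J$.

By the Brunn–Minkowski inequality, $p$ is log-concave. The function $1/Q'=p\circ Q$ therefore has the non-increasing one-sided derivative $(\ln p)'\circ Q$, so it is concave (an observation found in Bobkov, 1996). It follows that $Q'$ is convex. Thus $J$ is convex and symmetric, and hence non-increasing on $(0,1/2]$.

Brunn–Minkowski also shows that $F^{1/a}$ is concave on the support of $p$. So $p/F^{1-1/a}$ is non-increasing, which means that $q^{1-1/a}Q'(q)$ is non-decreasing. Replacing $u$ by $-u$ gives the same for $q^{1-1/a}Q'(1-q)$. Hence $q^{1-s}J(q)$ is non-decreasing for $s\le1/a$.

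Now draw $q\in(0,1/2]$ with density proportional to $\psi(q)q^{s-1}$. The covariance of $\phi/\psi$ and $q^{1-s}J$ has the sign of

$$
\frac{\int\phi(F)\,dt}{\int\psi(F)\,dt}-\frac{M_s(\phi)}{M_s(\psi)} .
$$

For $s\le1/a$ both functions are non-decreasing, so the covariance is nonnegative. For $s=1$ they are oppositely monotone, so it is nonpositive, and it vanishes only if $J$ is constant.

If $J$ is constant, the convex function $Q'$ is affine. Its reciprocal is concave, so $Q'$ is constant and $F$ is uniform. The converse is immediate. ∎

We apply the lemma to the pairs $(2v,H)$, $(\min(q,1-q),H)$ and $(2v,\sqrt v)$. For the first pair,

$$
\frac{H(q)}{v(q)}=\sum_{k\ge0}\frac{q^k+(1-q)^k}{k+1}
$$

is strictly convex and symmetric, so it is strictly decreasing on $(0,1/2]$. For the second, $H(q)/q$ is strictly decreasing because $H$ is strictly concave. The third is clear. The integrals are as follows.

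| $\phi$ | $M_1(\phi)$ | $M_0(\phi)$ |
|---|---|---|
| $2v$ | $1/6$ | $3/4$ |
| $\min(q,1-q)$ | $1/8$ | $1/2$ |
| $H$ | $1/4$ | $D:=\ln2+\frac{\pi^2}{12}-\frac12\ln^22=1.2753\ldots$ |
| $\sqrt v$ | $\pi/16$ | $\frac\pi4+\frac12$ |

Integrating the inequalities of Lemma 5 over $\nu(du)$, we find that every convex body satisfies

$$
\frac{3}{4D}\,I\le G\le\frac23\,I,\qquad \frac1{2D}\,I\le B\le\frac12\,I,\qquad S\le2G. \tag{4}
$$

Here $3/(4D)=0.5880\ldots$ and $1/(2D)=0.3920\ldots$

### 3.3 The Learning Curve

**Theorem 6.** Every regular problem with attunement $a$ satisfies

$$
\frac{3a}{4D}\le c_{\rm G}\le\frac{2a}3,\qquad\frac a{2D}\le c_{\rm V}\le\frac a2 .
$$

Each upper bound is attained if and only if the boundary measure is carried by $a$ lines through the origin.

*Proof.* Take expectations in (4) with $K=Z$ and use Lemma 4. This proves the inequalities.

Suppose that $\nu$ is carried by $a$ lines. They are linearly independent, so $Z$ is a parallelotope. Its marginal in the direction of each line is uniform, and both upper bounds are equalities.

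Conversely, suppose that one upper bound is attained. By Lemma 5, almost surely the marginal of $Z$ in direction $u$ is uniform for $\nu$-almost every $u$. Fix such a polytope $Z$. If $\nu$ is not carried by $a$ lines, there are pairwise non-parallel vectors $u_0,\dots,u_a$ that all have uniform marginals.

The sections of $Z$ orthogonal to $u_i$ then have constant volume. By the equality case of Brunn–Minkowski, $Z$ is a prism $A_i+[0,y_i]$, where $A_i$ is a facet with normal $u_i$ and $\langle u_i,y_i\rangle\ne0$. Every facet other than the two bases is parallel to $y_i$. In particular $\langle u_j,y_i\rangle=0$ for $j\ne i$. So $u_0,\dots,u_a$ are linearly independent in $\mathbb R^a$, which is impossible. ∎

The bound for voting limits every other algorithm as well.

**Corollary 7.** Fix the classifiers, the prior and the input distribution. Suppose that the problem is regular with attunement $a$ for $\mu$-almost every teacher. Let $\bar R_m$ be the expected risk of any learning rule, averaged over a teacher drawn from $\mu$. Then

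$$
\liminf_{m\to\infty}m\bar R_m\ge\int c_{\rm V}(w^*)\,\mu(dw^*)\ge0.392\,a .
$$

*Proof.* The posterior law of the teacher is the Gibbs distribution, so the vote minimises $\bar R_m$. Apply Fatou's lemma, Proposition 3 and Theorem 6. ∎

## 4 Fluctuations

A PAC bound concerns one hypothesis drawn on one training set. We now show that this risk lies near the same interval when the attunement is large. In this section $C$ denotes an absolute constant, independent of $a$ and $\nu$.

**Lemma 8.** For every boundary measure,

$$
\mathbb E\,|N(W-W')-G(Z)|\le3a^{3/4}\qquad\text{and}\qquad\mathbb E\,|I(Z)-a|\le Ca^{3/4}.
$$

*Proof.* For the first bound, condition on $Z$. Let $\chi_\xi$ indicate that $\xi$ separates $W$ from $W'$, so that $N(W-W')=\int\chi_\xi\,\Theta(d\xi)$. Write $v_\xi=v(F_\xi)$, and let $b_{\xi\zeta}$ be the covariance of the indicators of $W\in Z_\xi^-$ and $W\in Z_\zeta^-$. All integrals below are over hyperplanes that cut $Z$.

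Since $W$ and $W'$ are independent and $|b_{\xi\zeta}|\le1/4$,

$$
\operatorname{Cov}(\chi_\xi,\chi_\zeta)=4b_{\xi\zeta}^2+2b_{\xi\zeta}(1-2F_\xi)(1-2F_\zeta)\le3|b_{\xi\zeta}| .
$$

Learning which side of $\zeta$ contains $W$ changes $F_\xi$ by a centred amount with variance $b_{\xi\zeta}^2/v_\zeta$. The mean of $v(F_\xi)$ falls by exactly this variance. Hence

$$
\Delta G(Z)=2\iint\frac{b_{\xi\zeta}^2}{v_\zeta}\,\Theta(d\xi)\,\Theta(d\zeta).
$$

On the set where $v_\zeta\le v_\xi$ we have $v_\zeta\le\sqrt{v_\xi v_\zeta}$. By symmetry and the Cauchy–Schwarz inequality,

$$
\iint|b_{\xi\zeta}|\le2\iint_{v_\zeta\le v_\xi}|b_{\xi\zeta}|
\le2\Big(\iint\frac{b_{\xi\zeta}^2}{v_\zeta}\Big)^{1/2}\Big(\iint\sqrt{v_\xi v_\zeta}\Big)^{1/2}
=S\sqrt{2\,\Delta G}.
$$

As $S\le2G$, the conditional variance of $N(W-W')$ is at most $9G\sqrt{\Delta G}$. Hölder's inequality and Lemma 4 now give

$$
\mathbb E\,|N(W-W')-G(Z)|\le3(\mathbb E\,G)^{1/2}(\mathbb E\,\Delta G)^{1/4}=3c_{\rm G}^{3/4}\le3a^{3/4}.
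$$

For the second bound we first control $\sigma^2=\operatorname{Var}\ln|Z|$. The Poincaré inequality bounds the variance of a square-integrable function of a Poisson process by the mean squared effect of adding one point, integrated against the intensity (Last and Penrose, 2017, Theorem 18.7). With (3) it gives

$$
\sigma^2\le\mathbb E\int\big[F_\xi\ln^2F_\xi+(1-F_\xi)\ln^2(1-F_\xi)\big]\Theta(d\xi)\le C\,\mathbb E\,S(Z)\le Ca .
$$

Fix $s>0$. Cut a convex body $K$ by a Poisson process of intensity $s\Theta$. Let $L_s(K)$ be the expected Shannon entropy of the volume fractions of the pieces. The entropy of the partition is at most the sum of the entropies of the individual cuts, so $L_s(K)\le sI(K)$.

By (2), $L_s(Z_1)$ is the conditional expectation of $\ln|Z_1|-\ln|Z_{1+s}|$ given $Z_1$ up to translation. It therefore has mean $a\ln(1+s)$ and standard deviation at most $2\sigma$. Using $\mathbb E\,I(Z)=a$ and $\ln(1+s)\ge s-s^2/2$, we obtain

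$$
\mathbb E\,|I(Z)-a|=2\,\mathbb E\,(a-I(Z))_+\le2\,\mathbb E\Big(a-\frac{L_s(Z)}s\Big)_+\le as+\frac{4\sigma}s .
$$

Take $s=a^{-1/4}$. ∎

**Theorem 9.** Every regular problem with attunement $a$ satisfies

$$
\lim_{m\to\infty}\mathbb E\,\operatorname{dist}\Big(mR_{\rm ERM},\ \Big[\frac{3a}{4D},\frac{2a}3\Big]\Big)\le Ca^{3/4}.
$$

If the boundary measure is carried by $a$ lines, the interval may be replaced by the single point $2a/3$.

*Proof.* By Proposition 3 and (2), we may replace $mR_{\rm ERM}$ by $N(W-W')$ in the limit. By (4), the distance from $G(Z)$ to the interval is at most $\frac23|I(Z)-a|$. Now apply both parts of Lemma 8. When $\nu$ is carried by $a$ lines, $G(Z)=\frac23I(Z)$, which gives the last statement. ∎

Markov's inequality turns this into a PAC statement. Fix $\eta,\delta\in(0,1/2)$, and consider a regular problem with $a>(C/(\eta\delta))^4$. For all sufficiently small $\epsilon$, with a threshold depending on the problem,

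$$
m\ge\Big(\frac23+\eta\Big)\frac a\epsilon\quad\Longrightarrow\quad\mathbb P(R_{\rm ERM}\le\epsilon)\ge1-\delta .
$$

If $\nu$ is carried by $a$ lines, then $m=\lfloor(\frac23-\eta)a/\epsilon\rfloor$ examples leave a risk above $\epsilon$ with probability at least $1-\delta$. In this regime the leading term $2a/\epsilon$ of Marcu and Prügel-Bennett can therefore be divided by three, and by no larger factor.

## 5 Problems with the Same Distribution of Risks

### 5.1 A Bank of Thresholds

Let the input be $x=(i,\theta)$, where $i$ is uniform in $\{1,\dots,a\}$ and $\theta$ is an independent uniform angle. Let the parameters be angles $w_1,\dots,w_a\in[-\pi,\pi)$, and put

$$
f(x,w)=\sin(\theta-w_i).
$$

This is a perceptron with $2a$ features whose inputs each lie in one of $a$ coordinate planes. The irrelevant lengths of the weight blocks have been factored out.

**Theorem 10.** Let $a$ be a positive integer.

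1. Let $\rho$ be any probability density on $[0,1]$ for which $\rho(r)/r^{a-1}$ has a finite positive limit as $r\to0$. There is a regular problem whose distribution of risks is exactly $\rho$, and for which $c_{\rm G}=2a/3$ and $c_{\rm V}=a/2$.
2. For the bank of thresholds with the uniform prior, every teacher gives a regular problem with attunement $a$. Every learning rule has $\liminf_m m\bar R_m\ge a/2$, where $\bar R_m$ is its expected risk averaged over a uniform teacher.

*Proof.* Take $w^*=0$. The risk is $R(w)=\sum_i|w_i|/(\pi a)$, which gives (R4). Condition (R2) holds with $g(x)=-\cos\theta\,e_i$. Condition (R3) holds with $t_0=1/2$ and

$$
\nu=\frac1{2\pi a}\sum_{i=1}^a(\delta_{e_i}+\delta_{-e_i}).
$$

This measure is carried by $a$ lines. By Theorem 6, $c_{\rm G}=2a/3$ and $c_{\rm V}=a/2$ for every prior satisfying (R1).

Under the uniform prior, $R$ is the mean of $a$ independent uniform variables on $[0,1]$. Its density $\rho_0$ is positive on $(0,1)$ and equals $a^ar^{a-1}/(a-1)!$ for $r<1/a$. Reweight the uniform prior by $\rho(R(w))/\rho_0(R(w))$. The risk now has density $\rho$. The weight has a finite positive limit at $w=0$, so (R1) holds. This proves part 1.

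Under the uniform prior, changing the teacher only rotates the angles. Every teacher therefore has $c_{\rm V}=a/2$, and part 2 follows from Corollary 7. ∎

Part 1 covers the $\beta$-Risk model $\mathrm{Beta}(a,b)$ for every integer $a\ge1$ and every $b>0$. Knowing all of $\rho$ thus allows no better upper bound over regular problems than knowing its exponent.

### 5.2 The Realisable Perceptron

Consider standard Gaussian inputs in $\mathbb R^p$ and the uniform prior on unit weight vectors. Near the teacher, write the weight vector as a multiple of $w^*+z$ with $z\perp w^*$, and take $f(x,z)=\langle w^*+z,x\rangle$. The problem is regular with $a=p-1$. Its boundary measure is a multiple of the standard Gaussian measure, and $\rho(r)\propto\sin^{a-1}(\pi r)$.

The constant in the next statement is the known replica value. We verify it for our order of limits, so that it can be compared with Theorem 6.

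**Proposition 11.** For this perceptron, with $\Phi$ the standard normal distribution function,

$$
\lim_{a\to\infty}\frac{c_{\rm G}}a=\kappa:=\frac{\int2v(\Phi(t))\,dt}{\int H(\Phi(t))\,dt}=0.6246\ldots
$$

*Proof.* Put $\phi_k(q)=1-q^k-(1-q)^k$ and

$$
c_k=\mathbb E\,\Lambda(W_1,\dots,W_k)=\mathbb E\int\phi_k(F_\xi)\,\Theta(d\xi).
$$

The expansion $H=\sum_{k\ge2}\phi_k/(k(k-1))$ and Lemma 4 give

$$
1=\sum_{k\ge2}\frac{c_k/a}{k(k-1)} . \tag{5}
$$

Since $\phi_k\le\min(1,2kv)\le\sqrt{2kv}$, inequality (4) gives $c_k/a\le2\sqrt{2k}$. So the terms of (5) are dominated by a summable sequence, uniformly in $a$.

Let $\gamma_k=\int\phi_k(\Phi)\,dt\big/\int2v(\Phi)\,dt$. This is the expected range of $k$ independent standard normal variables, divided by that of two. The Sudakov–Fernique inequality says that the expected maximum of a centred Gaussian vector does not decrease when the variances of all pairwise differences increase. It yields

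$$
\gamma_k\min_{i<j}N(z_i-z_j)\le\Lambda(z_1,\dots,z_k)\le\gamma_k\max_{i<j}N(z_i-z_j).
$$

Lemma 8 then gives $|c_k-\gamma_kc_{\rm G}|\le3\gamma_k\binom k2a^{3/4}$.

If $c_{\rm G}/a\to\kappa'$ along a subsequence, dominated convergence in (5) shows that

$$
1=\kappa'\sum_{k\ge2}\frac{\gamma_k}{k(k-1)}=\frac{\kappa'}{\kappa}.
$$

Hence $\kappa'=\kappa$. ∎

Theorem 10 supplies a second problem with exactly the same $\rho$ as this perceptron, but with constant $2/3$. For large $a$, any prediction based on $\rho$ alone therefore has an asymptotic relative error above $3\%$ on one of the two problems.

## 6 Conclusions

For regular realisable problems, the attunement nearly determines the asymptotic learning curve of Gibbs learning. The best upper bound that follows from the distribution of risks is $2a/(3m)$. The best guarantee in terms of the attunement that any learning rule can offer is $a/(2m)$, and the vote achieves it. The Gibbs formula $0.625\,a/m$ errs by at most $6.3\%$, and for large $a$ no formula based on $\rho$ can keep its error below $3\%$.

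We have not found the best lower constant. The infimum of $c_{\rm G}/a$ over all regular problems lies between $3/(4D)=0.5880\ldots$ and $\kappa=0.6246\ldots$, and we conjecture that it equals $\kappa$. Lemma 5 with $s=1/a$ confirms the inequality $c_{\rm G}/a\ge\kappa$ for $a\le3$: it gives the lower bounds $2/3$, $0.640$ and $0.626$ for $a=1,2,3$.

The results do not say how large $m$ must be for the limit to be accurate. Nor do they cover label noise, input densities that jump at the decision boundary, or overparameterised networks that remain singular at the teacher after redundant parameters are removed.

# Appendices

In the appendices, the positive constants $C$ and $c$ may depend on the problem.

## A The Cell of the Origin

These facts are standard (see Schneider and Weil, 2008, Chapter 10). We include the short proofs.

*Proof of Lemma 2.* The hyperplanes meeting the ball of radius $r$ about the origin have measure $2r\int|u|\,d\nu<\infty$. So the process is locally finite, and the distance from the origin to the nearest hyperplane is exponentially distributed.

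Choose a basis $u_1,\dots,u_a$ from the support of $\nu$, and $\varepsilon>0$ such that $\max_i|\langle u_i,z\rangle|\ge2\varepsilon|z|$ for all $z$. Among the hyperplanes with $|u-u_i|<\varepsilon$, the least positive value of $t$ and the least positive value of $-t$ are exponentially distributed. Let $T$ be the largest of these $2a$ variables.

Every $z\in Z$ satisfies $|\langle u_i,z\rangle|\le T+\varepsilon|z|$ for all $i$, and hence $|z|\le T/\varepsilon$. Thus $Z$ is a polytope lying between two balls with the radii just described. The moment bounds follow.

For almost every $z\in Z$, the cell containing $z$ is $Z$ itself. Translating the process by $-z$ therefore gives

$$
\mathbb E\Big[\mathbf 1\{z\in Z\}\frac{\Gamma(Z-z)}{|Z|}\Big]=\mathbb E\Big[\mathbf 1\{-z\in Z\}\frac{\Gamma(Z)}{|Z|}\Big].
$$

Integrating over $z$ gives (2). ∎

## B Passage to the Limit

We prove Proposition 3 in four steps. Let $E_w$ be the set of inputs misclassified by $w$, and let $(t,u)$ be as in (R3).

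**Step 1: error sets.** By (R3) and Markov's inequality, $\nu_t(|t|\le s(1+|u|))\le C\min(1,s^2/t^2)$. The region $|t|\ge t_0$ is handled by $\mathbb E|g|^2<\infty$. Integrating gives

$$
\mathbb P\big(|t|\le s(1+|u|)\big)\le Cs\qquad(s>0), \tag{6}
$$

and the region $|t|\ge t_0$ contributes only $O(s^2)$.

We claim that if $z_j^{(m)}\to z_j$ as $m\to\infty$ through real values, then

$$
m\,\mathbb P\Big(\bigcup_{j=1}^kE_{z_j^{(m)}/m}\Big)\to\Lambda(0,z_1,\dots,z_k). \tag{7}
$$

Fix $\eta>0$, and put $\tau=mt$ and $e(u)=\eta(1+|u|)$. By (R2), for large $m$ the quantity $mf(x,z_j^{(m)}/m)$ is within $e(u)$ of $\langle u,z_j\rangle-\tau$.

Let $b_-(u)$ and $b_+(u)$ be the least and greatest of $0,\langle u,z_1\rangle,\dots,\langle u,z_k\rangle$. Apart from the null event $\tau=0$, the union in (7) contains the event $b_-+e<\tau<b_+-e$. It is contained in the event $b_--e\le\tau\le b_++e$.

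The part with $|t|\ge t_0$ has probability $O(m^{-2})$. On the rest, $m$ times the law of $(\tau,u)$ is $d\tau\,\nu_{\tau/m}(du)$. For fixed $\tau$, the two events define an open and a closed set of $u$. Each has $\nu_{\tau/m}$-measure at most $C\min(1,\tau^{-2})$.

The portmanteau theorem and Fatou's lemma, with this dominating function, show that the lower and upper limits in (7) are within $2\eta\int(1+|u|)\,d\nu$ of the right side. Letting $\eta\to0$ proves (7).

By (7) and compactness of the unit sphere, $R(w)/N(w)\to1$ as $w\to0$. With (R1) and (R4) this gives

$$
\mu(R\le r)\sim\mu(0)\,|\{N\le1\}|\,r^a\qquad(r\to0).
$$

In particular $\mu(R\le r)\le Cr^a$ for all $r>0$.

**Step 2: a uniform tail bound.** Let $0<s\le1$ and let $m$ be large. By (6), with probability at least $1-Cs$ no training input has $|t|\le2(s/m)(1+|u|)$. On this event, (R2) shows that the version space contains the ball of radius $s/m$. Its prior mass is then at least $c(s/m)^a$. Letting $s\to0$ also shows that the mass is almost surely positive.

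The expected prior mass of consistent parameters with $mR>y$ is at most

$$
\int_{mR>y}e^{-mR}\,d\mu\le e^{-y/2}\int e^{-mR/2}\,d\mu\le Ce^{-y/2}m^{-a}.
$$

Therefore $\mathbb P(mR_{\rm ERM}>y)\le Cs+Cs^{-a}e^{-y/2}$. Taking $s=e^{-y/(2a+2)}$ gives

$$
\mathbb P(mR_{\rm ERM}>y)\le Ce^{-y/(2a+2)}. \tag{8}
$$

**Step 3: several draws.** Let $\hat w_1,\dots,\hat w_k$ be independent Gibbs draws on one training set. Suppose that $|\Gamma_m(w_1,\dots,w_k)|\le C(1+mR(w_1))$, and that $\Gamma_m(z_1/m,\dots,z_k/m)\to\Gamma(z_1,\dots,z_k)$ pointwise. We show that

$$
\mathbb E\,\Gamma_m(\hat w_1,\dots,\hat w_k)\to\mathbb E\,\Gamma(W_1,\dots,W_k). \tag{9}
$$

Fix $A\ge1$. Let $\pi_m(z)$ equal $\mu(z/m)$ if $|z|\le A$ and $z/m$ lies in the version space, and zero otherwise. Put

$$
V_m=\int\pi_m(z)\,dz,\qquad T_m=\int\Gamma_m(z_1/m,\dots,z_k/m)\prod_{j=1}^k\pi_m(z_j)\,dz_j .
$$

These variables are uniformly bounded. Each of their mixed moments is an integral, over finitely many points $z_1,\dots,z_n$, of a bounded convergent function times the probability that every $z_j/m$ is consistent. By (7) this probability tends to

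$$
e^{-\Lambda(0,z_1,\dots,z_n)}=\mathbb P(z_1,\dots,z_n\in Z).
$$

So all mixed moments converge. Hence $(V_m,T_m)$ converges in law to the corresponding pair for $Z_A=Z\cap\{|z|\le A\}$, with constant density $\mu(0)$.

The limit of $V_m$ is almost surely positive, and $|T_m/V_m^k|\le CA$. Therefore $\mathbb E[T_m/V_m^k]$ tends to the expected average of $\Gamma$ over $Z_A^k$.

The ratio $T_m/V_m^k$ is the conditional mean of $\Gamma_m$ given the training set and the event $\mathcal A$ that all $k$ draws lie in the ball of radius $A/m$. Thus

$$
\big|\mathbb E\,\Gamma_m-\mathbb E[T_m/V_m^k]\big|\le\mathbb E\big[(|\Gamma_m|+CA)\mathbf 1_{\mathcal A^c}\big].
$$

For large $m$, Step 1 and (R4) show that $mR\ge cA$ outside this ball, with $c$ independent of $A$. By (8) and Cauchy–Schwarz, the upper limit of the right side as $m\to\infty$ tends to zero as $A\to\infty$.

Finally, $Z_A=Z$ once $A$ exceeds the diameter of $Z$, and $|\Gamma|\le C(1+\operatorname{diam}Z)$ on $Z^k$. Dominated convergence as $A\to\infty$ proves (9).

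**Step 4: the two learning rules.** Taking $\Gamma_m=\varphi(mR(w_1))$ in (9) proves the last statement of the proposition. With $\varphi(y)=y$, equation (2) gives $m\,\mathbb E[R_{\rm ERM}]\to\mathbb E\,N(W)=\mathbb E\,G(Z)$.

For the vote, let $q_m$ be the Gibbs probability of misclassifying a fresh input, given that input and the training set. Put $q_\xi=1-|Z^\xi|/|Z|$. Apply (9) to $\Gamma_m=m\,\mathbb P(\bigcap_jE_{w_j})$. By (7) and inclusion–exclusion, its limit is the measure of the hyperplanes that separate the origin from every $z_j$. Hence

$$
m\,\mathbb E[q_m^k]\to\mathbb E\int q_\xi^k\,\Theta(d\xi)\qquad(k\ge1).
$$

It follows that the finite measures $m\,q\,\mathbb P(q_m\in dq)$ on $[0,1]$ converge weakly. The limit has no atom at $1/2$, because for each $u$ only one value of $t$ bisects $Z$.

The vote errs when $q_m>1/2$, and with probability one half when $q_m=1/2$. This error probability is $q_m$ times a bounded function of $q_m$ that is continuous except at $1/2$. Therefore

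$$
m\,\mathbb E[R_{\rm vote}]\to\mathbb E\int\mathbf 1\{q_\xi>1/2\}\,\Theta(d\xi)=\mathbb E\,B(Z),
$$

where the last equality is (3). ∎
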